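\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{setting}{Setting}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\mdim}{mdim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
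\DeclareMathOperator{\UD}{Uniform}

\title{\bf Distributional Causal Effects of Many Treatments\\ from One Binary Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many studies compare several treatments but have only a coarse instrument. A
randomized letter may, for example, shift workers between five training programs,
each with its own earnings distribution. Instrumental variable (IV) quantile
regression does not cover this case, because it needs at least as many instrument
levels $J$ as treatments $K$. We ask what rank similarity identifies for $J<K$ if
the hidden confounder acts through $m$ latent classes, and find that the order
condition is reversed. If $m\le K(J-1)$, all interventional cumulative distribution
functions (CDFs) are globally identified for almost every first stage and almost
every family of class distributions. For every larger $m$ this statement is false.
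A binary instrument thus suffices once there are as many treatments as classes. For
a continuous treatment it suffices for any finite number of classes. The instrument
may be confounded, and selection need not be monotone. For finite $K$, we construct a
nonparametric estimator that selects $m$ from the data and converges uniformly at
rate $n^{-1/2}$, all the way up to the threshold.
\end{abstract}

\section{Introduction}

A choice between treatments often turns on the tails of the response as much as on
its mean. Under hidden confounding, the response distributions can be recovered with
an instrument, provided that the rank of a unit is distributed in the same way under
every treatment. This assumption, rank similarity, underlies IV quantile regression
\citep[IVQR,][]{ch2005,ch2013}. For a binary treatment $D$, \citet{kook2024} work
instead with the interventional probability integral transform (iPIT) residual
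$F_D^*(Y)$, where $F_d^*$ is the CDF of the response $Y$ under treatment $d$. Their
estimator, DIVE, searches for CDFs whose residual is uniform and independent of the
instrument $Z$.

With $K$ treatments and $J$ instrument levels, both approaches give $J$ equations for
$K$ unknowns at each quantile. This leads to the order condition $J\ge K$. Existing
methods that avoid it use further structure. For continuous treatments,
\citet{torgovitsky2015} and \citet{dhault2015} require a first stage that is strictly
monotone in a scalar disturbance; \citet{gunsilius2026} treats a multivariate
version. \citet{caetano2021} and \citet{feng2024} draw on covariates,
\citet{cfhw2024} impose an invariance on the copula, and \citet{saengkyongam2022} and
\citet{holovchak2025} restrict how the noise enters the structural equations. A
separate literature treats categorical confounders through proxies. It uses two
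proxies with at least as many levels as the confounder \citep{kuroki2014,miao2018},
one such proxy with a known error mechanism \citep{vollmer2026}, or several
conditionally independent measurements \citep{saha2026}.

Our question comes from two assumptions of \citet{kook2024}, the
propensity-conditioned exclusion restriction and conditional rank similarity.
Together they say that the iPIT residual is independent of $(D,Z)$ given the latent
treatment propensity. In three of that paper's examples, the propensity takes at most
two values. Whenever it takes finitely many values, the residual distributions in the
$KJ$ cells $\{D=d,Z=z\}$ are mixtures of the same few components. DIVE does not use
this property. \emph{How many interventional CDFs can it identify from an instrument
with only two levels?}

In this work, we show that additional treatments help. With $m$ latent classes and
$m\le K(J-1)$, the interventional CDFs are generically the only CDFs whose residual is
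uniform and has cell distributions spanning at most $m$ dimensions
(Theorem~\ref{thm:id}). The result extends to continuous treatments
(Corollary~\ref{cor:cont}), a case left open by \citet{kook2024}. The bound $K(J-1)$
cannot be raised by one, even with a randomized instrument and rank invariance
(Theorem~\ref{thm:sharp}). Throughout the identified range, the CDFs can generically
be estimated at the rate of a randomized experiment (Theorem~\ref{thm:rate}). We are
not aware of an earlier result that point identifies interventional distributions,
without a parametric form, from a single variable with fewer levels than both the
treatment and the confounder.

Several ideas are borrowed. That a finite mixture with an excluded variable has low
rank is the basis of \citet{henry2014} and \citet{kasahara2014}. Aligning two
treatment arms by matching observable curves is due to \citet{vuong2017}. Warping
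curves into a low-dimensional space is a known principle in functional data analysis
\citep{kneip2008,wagner2019}, and a related rank constraint links camera views in
computer vision \citep{tomasi1992}. Our genericity proof is a finite-dimensional
version of multijet transversality \citep{golubitsky1973}.

Section~\ref{sec:dce} sets up the model. Section~\ref{sec:id} contains the
assumptions, the identification result and its converse. The estimator is the subject
of Section~\ref{sec:est}, and Section~\ref{sec:disc} discusses limitations.
Appendix~\ref{app:proofs} contains the proofs and Appendix~\ref{app:aux} two auxiliary
lemmas.

\section{Distributional causal effects of many treatments}\label{sec:dce}

We use the structural causal model (SCM) of \citet{kook2024} with two changes. The
treatment has more than two levels, and the instrument may depend on the confounder.
We write $[k]=\{1,\dots,k\}$ and $\one$ for a vector of ones.

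\begin{setting}[IV-SCM with a coarse instrument]\label{set}
Let $2\le J<K$. The instrument $Z\in[J]$, hidden confounder $H$, treatment $D\in[K]$
and response $Y\in\RR$ are generated by
\[
Z:=N_Z,\qquad H:=N_H,\qquad D:=f(Z,H,N_D),\qquad Y:=g_D(H,N_Y),
\]
where $(N_Z,N_D)\indep N_Y\mid N_H$ and each $g_d(H,N_Y)$ is absolutely continuous.
We call the instrument \emph{exogenous} if $Z\indep H$. The data are $n$ independent
copies of $(Z,D,Y)$, with empirical distribution $\Prob_n$.
\end{setting}

The \emph{interventional CDF} $F_d^*$ is the CDF of $g_d(H,N_Y)$, and
$R:=F_D^*(Y)$ is the \emph{iPIT residual}. Distributional and quantile causal effects
are contrasts between the components of $F^*=(F_1^*,\dots,F_K^*)$, so we take $F^*$ as
the target. Candidates for $F_d^*$ range over the set $\calF$ of all continuous CDFs
on $\RR$.

\begin{definition}[Mixture dimension]
For a random variable $T\in[0,1]$, let $\mdim(T)$ be the dimension of the linear span
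of the functions $t\mapsto\Prob(T\le t,\,(D,Z)\in\mathcal A)$ on $[0,1]$, where
$\mathcal A$ ranges over all measurable sets.
\end{definition}

We have $\mdim(T)=1$ exactly if $T\indep(D,Z)$. Hence $\mdim(R)=1$ in the absence of
confounding.

\section{Identifying distributional causal effects}\label{sec:id}

\subsection{Identification assumptions}

The first assumption is the substantive one. The other two will be shown to hold for
almost every model.

\begin{assumption}[Rank similarity within latent classes]\label{a:class}
There are $m\ge2$ and a function $S\in[m]$ of $H$ such that every value of $(D,Z,S)$
has positive probability and
\[
\text{(i)}\ \ D\indep H\mid S,\qquad
\text{(ii)}\ \ Z\indep Y\mid D,S,\qquad
\text{(iii)}\ \ F_D^*(Y)\indep D\mid S.
\]
\end{assumption}

If $H$ is categorical and $S=H$, then (i) and (ii) are automatic and (iii) is rank
similarity. If $S$ labels the values of the propensity vector
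$(\Prob(D=d\mid H))_{d}$, then (i) is automatic, while (ii) and (iii) are the
propensity-conditioned exclusion restriction and conditional rank similarity. In the
second case $H$ may be continuous.

We describe such a model by a matrix and a curve. Let $W_d\in\RR^{J\times m}$ have
entries $\Prob(D=d,Z=z,S=s)$. For $B\subseteq[K]$, let $W_B$ stack the matrices $W_d$,
$d\in B$. Put $W:=W_{[K]}$ and $\omega_s:=\Prob(S=s)$. For an increasing
homeomorphism $\bar G$ of $[0,1]$, define the \emph{class curve}
$G:[0,1]\to[0,1]^m$ and the CDFs $\psi_d$ by
\[
G_s(x):=\Prob(R\le\bar G(x)\mid S=s),\qquad \psi_d:=\bar G^{-1}\circ F_d^*.
\]
One may always take $\bar G(x)=x$. Allowing other parametrizations lets the components
of $G$ vary without a constraint on their average. Let $\calG$ be the set of
$G\in C^2([0,1],\RR^m)$ with $G(0)=0$, $G(1)=\one$ and $G_s'>0$ on $[0,1]$ for all $s$.

\begin{proposition}[Mixture representation]\label{prop:rep}
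Under Setting~\ref{set} and Assumption~\ref{a:class}, $R$ is uniform,
$\mdim(R)\le m$, $G$ is continuous, $\bar G=\omega^\top G$, and
\begin{equation}\label{eq:rep}
\Prob(Y\le y,D=d,Z=z)=\big(W_d\,G(\psi_d(y))\big)_z .
\end{equation}
Conversely, take a positive matrix $W$ with entries summing to one, a curve
$G\in\calG$ and absolutely continuous CDFs $\psi_d$. They arise from such a model with
$H=S$ in which ranks are invariant, that is, $F_d^*(g_d(H,N_Y))$ does not depend on
$d$.
\end{proposition}

\begin{assumption}[Relevance]\label{a:rel}
For every nonempty $B\subsetneq[K]$, $\rank W_B=\min\{m,J|B|\}$.
\end{assumption}

This is much less than completeness of $Z$ for $S$ within an arm, which would need
$J\ge m$. It is compatible with an exogenous instrument, because conditioning on the
collider $D$ makes $Z$ informative about $S$.

\begin{assumption}[Free class curve]\label{a:free}
Let $k\in[K]$ and let $u_1,\dots,u_k:I\to(0,1)$ be continuous, strictly increasing
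functions on a nondegenerate interval $I$, with pairwise disjoint ranges. Then the
affine hull of
\[
\{(G(u_1(t)),\dots,G(u_k(t))):t\in I\}\subseteq\RR^{km}
\]
has codimension at most $k-1$.
\end{assumption}

When $k$ points move along the curve, one can arrange $k-1$ affine relations between
them by adjusting their speeds. Assumption~\ref{a:free} rules out a further,
accidental relation. It does not depend on the parametrization $\bar G$. It fails for
curves with affine symmetries, such as $G_s(x)=x^s$, but these are exceptional in the
following sense.

\begin{definition}[Almost every model]\label{def:ae}
Fix any positive joint distribution of $(Z,S)$. \emph{Almost every first stage} refers
to Lebesgue measure on the probabilities $p(d\mid z,s):=\Prob(D=d\mid Z=z,S=s)$.

Fix any integer $M\ge3K^3m$, and let $\Theta$ be the space of $\RR^m$-valued
polynomials of degree at most $M$ that vanish at $0$ and $1$. A property holds for
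\emph{almost every $G\in\calG$} if, for every $G^0\in\calG$, the set of
$\theta\in\Theta$ for which $G^0+\theta$ lies in $\calG$ and lacks the property is
Lebesgue null.
\end{definition}

This is a form of prevalence \citep{hunt1992}. In particular, it covers Lebesgue-almost
every curve in $\calG$ made of Bernstein polynomials of order $M$. Neither the true
curve nor any competing curve has to be polynomial.

\begin{proposition}[Genericity]\label{prop:gen}
Assumption~\ref{a:rel} holds for almost every first stage, and
Assumption~\ref{a:free} holds for almost every $G\in\calG$.
\end{proposition}

The two propositions are proved in Appendices~\ref{pf:rep} and~\ref{pf:gen}.

\subsection{Identification result}

The main result keeps the uniformity condition of DIVE and replaces independence of
the instrument by a bound on the mixture dimension. It is proved in
Appendix~\ref{pf:id}.

\begin{theorem}[Identification]\label{thm:id}
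Assume Setting~\ref{set}, Assumptions~\ref{a:class}--\ref{a:free} and
$m\le K(J-1)$. Then $\mdim(R)=m$ and, for all $F\in\calF^K$,
\[
F_D(Y)\sim\UD(0,1)\ \text{ and }\ \mdim(F_D(Y))\le m
\quad\iff\quad F=F^*.
\]
\end{theorem}

By Proposition~\ref{prop:rep}, every model with at most $m$ classes and the same
observed distribution therefore has the same interventional CDFs. The competing model
need not be smooth or satisfy Assumptions~\ref{a:rel} and~\ref{a:free}. The theorem can
also be stated without reference to $m$: among all CDFs with a uniform residual, $F^*$
is the unique minimizer of the mixture dimension.

A heuristic count explains the threshold. By \eqref{eq:rep}, arm $d$ shows a
$J$-dimensional linear image of the curve $G$, traversed at an unknown speed. Up to
parametrization, a curve in $\RR^J$ amounts to $J-1$ functions of one variable. The
data thus supply $K(J-1)$ functions, while $G$ accounts for $m-1$. If at least one
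function is left over, it can determine how the arms are aligned. Uniformity then
fixes the common rank scale.

A continuous treatment supplies arbitrarily many arms, so the bound on $m$ disappears.

\begin{corollary}[Continuous treatments]\label{cor:cont}
In Setting~\ref{set}, let $D$ instead have a Lebesgue density, with $g$ jointly
measurable. Let $J\ge2$ and $m\ge2$ be arbitrary. Read $(W_d)_{zs}$ as the joint
density of $(D,Z,S)$, and suppose that Assumption~\ref{a:class} holds with $W_d$
positive for $\Prob_D$-almost every $d$. For $K:=\max\{m,J+1\}$, suppose that
Assumption~\ref{a:free} holds and that $W_{d_1},\dots,W_{d_K}$ satisfy
Assumption~\ref{a:rel} for $\Prob_D^{\otimes K}$-almost every $(d_1,\dots,d_K)$.

Then a jointly measurable family of continuous CDFs satisfies $F_D(Y)\sim\UD(0,1)$ and
$\mdim(F_D(Y))\le m$ if and only if $F_d=F_d^*$ for $\Prob_D$-almost every $d$.
\end{corollary}

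If $D$ ranges over an interval on which $d\mapsto W_d$ is analytic, it is enough to
check the rank condition at one tuple. The proof is in Appendix~\ref{pf:cont}.

\subsection{Sharpness of the threshold}

The converse holds under the strongest versions of the IV assumptions. Call a model
\emph{unidentified} if there is a second model with the same observed distribution and
different interventional CDFs that has an exogenous instrument, invariant ranks, a
confounder with $m$ values and a class curve in $\calG$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Assume Setting~\ref{set} with an exogenous instrument and Assumption~\ref{a:class}.
For almost every first stage the following holds, whatever $\psi_1,\dots,\psi_K$ are.
\begin{enumerate}
\item[(i)] If $m=K(J-1)+1$, the model is unidentified for all $G$ in a nonempty open
subset of $\calG$.
\item[(ii)] If $m\ge K(J-1)+2$, the model is unidentified for almost every
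$G\in\calG$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:sharp}. Together with Theorem~\ref{thm:id} and
Proposition~\ref{prop:gen}, it shows that for $J<K$ almost every model is identified
if and only if $m\le K(J-1)$.

\subsection{Relation to IVQR and DIVE}

All three approaches rest on linear relations among the $KJ$ functions
$t\mapsto\Prob(R\le t,D=d,Z=z)$. Exogeneity gives $J-1$ relations with known
coefficients, and these are the ones used by IVQR and DIVE. Aligning $K$ arms takes
$K-1$ relations, which is the order condition. Assumption~\ref{a:class} gives at least
$KJ-m$ relations with unknown coefficients. The threshold can be written as
$KJ-m\ge K$, so not knowing the coefficients costs exactly one extra relation.

When $J<K$, exogeneity therefore has no effect on the threshold. Below the threshold
it becomes refutable: $R$ is identified without it, and exogeneity implies
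$R\indep Z$. For comparison, \citet{bruneel2024} also allow an excluded instrument to
be confounded. They do not limit the number of classes, but need a second, exogenous
variable.

\section{Minimum-dimension estimator}\label{sec:est}

For $F\in\calF^K$ and a distribution $P$ of $(Z,D,Y)$, write
\[
C_F^P(t):=\big(P(F_d(Y)\le t,\,D=d,\,Z=z)\big)_{d,z}\in\RR^{KJ},\qquad t\in[0,1].
\]
Distances in $\RR^{KJ}$ are measured in the $\ell_1$ norm.

\begin{definition}[Loss and estimator]\label{def:est}
For $r\in[KJ]$, let
\[
\ell_r(F;P):=\sup_{t}\big|\one^\top C_F^P(t)-t\big|
+\min_{\dim L=r}\ \sup_{t}\ \dist\big(C_F^P(t),L\big),
\]
where $L$ ranges over linear subspaces of $\RR^{KJ}$. Let $\widehat m$ be the smallest
$r$ with $\inf_F\ell_r(F;\Prob_n)\le n^{-1/4}$, or $KJ$ if there is none. Let
$\widehat F$ be any measurable choice in $\calF^K$ with
$\ell_{\widehat m}(\widehat F;\Prob_n)\le\inf_F\ell_{\widehat m}(F;\Prob_n)+1/n$.
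\end{definition}

The first term measures uniformity. The second takes the place of the independence
penalty in DIVE. In a sample it depends only on the ordering of the residuals, that
is, on how the $K$ sorted samples are interleaved. No sieve or bandwidth is involved.

\begin{theorem}[Stability and rate]\label{thm:rate}
Assume Setting~\ref{set}, Assumption~\ref{a:class} and $m\le K(J-1)$. For almost every
first stage and, given it, almost every $G\in\calG$, there are finite constants
$c_1,c_2$ depending only on $(W,G)$ such that
\begin{equation}\label{eq:stab}
\max_d\|F_d-F_d^*\|_\infty\le c_1\,\ell_m(F;\Prob)\qquad\text{for all }F\in\calF^K,
\end{equation}
and, for all $n$,
\[
\Prob(\widehat m\ne m)+\Ex\Big[\max_d\|\widehat F_d-F_d^*\|_\infty\Big]
\le\frac{c_2}{\sqrt n}.
\]
\end{theorem}

The proof is in Appendix~\ref{pf:rate}. The constants do not involve
$\psi_1,\dots,\psi_K$, so the interventional CDFs need no smoothness beyond absolute
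continuity.

The proof also gives a finite-sample confidence set for known $m$. The set of all $F$
with
\begin{equation}\label{eq:conf}
\ell_m(F;\Prob_n)\le KJ\sqrt{2\log(2KJ/\alpha)/n}
\end{equation}
contains $F^*$ with probability at least $1-\alpha$ under Assumption~\ref{a:class}
alone. Whenever \eqref{eq:stab} holds, its diameter is $O_p(n^{-1/2})$.

\section{Discussion and outlook}\label{sec:disc}

Under rank similarity, every treatment arm carries information about the same latent
rank distributions. If confounding acts through finitely many classes, additional arms
can therefore stand in for missing instrument levels. Each arm accommodates exactly
$J-1$ classes.

The finite number of classes is a real restriction and has to be defended in each
application. Choosing the smallest mixture dimension is justified by the assumptions
of Theorem~\ref{thm:id}; the data alone do not exclude a model with more classes. The
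constants in Theorem~\ref{thm:rate} come from a compactness argument and may be large
near exceptional models. We have not studied the estimator numerically or given an
efficient algorithm for it.

Three theoretical questions remain. Assumption~\ref{a:free} is only sufficient, so
symmetric families of class distributions need separate arguments. At $m=K(J-1)+1$ we
have not decided which models outside the open set of Theorem~\ref{thm:sharp} are
identified. For continuous treatments we have proved identification but no rate.

\appendix

\section{Proofs}\label{app:proofs}

For nonempty $B\subseteq[K]$, a \emph{path on $B$} is a continuous map
$b:[0,1]\to[0,1]^B$ with nondecreasing coordinates, $b(0)=0$ and $b(1)=\one$. It is
\emph{diagonal} if all its coordinates coincide. Every path can be \emph{normalized},
without changing its image, so that the mean of its coordinates at time $t$ is $t$.
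Its coordinates are then $K$-Lipschitz. We put
\[
\Gamma(x):=\big(W_dG(x_d)\big)_{d\in B}\quad\text{for }x\in[0,1]^B,\qquad
\dim b:=\dim\operatorname{span}\{\Gamma(b(t)):t\in[0,1]\}.
\]
Standard basis vectors are denoted by $e_1,e_2,\dots$.

\subsection{Proof of Proposition~\ref{prop:rep}}\label{pf:rep}

\begin{proof}
Each $U_d:=F_d^*(g_d(H,N_Y))$ is uniform. Setting~\ref{set} gives $D\indep N_Y\mid H$.
Together with (i), this yields $D\indep(H,N_Y)\mid S$, and so
\[
\Prob(R\le u\mid D=d,S=s)=\Prob(U_d\le u\mid S=s).
\]
By (ii) and (iii), $R\indep(D,Z)\mid S$. Thus $R$ and $U_d$ have the same distribution
given $S$, and $R$ is uniform. It follows that $G$ is continuous, that
$\omega^\top G=\bar G$, and that
\[
\Prob(R\le\bar G(x),D=d,Z=z)=(W_dG(x))_z .
\]
In particular, $\mdim(R)\le m$. On $\{D=d\}$ we have
$\{R<F_d^*(y)\}\subseteq\{Y\le y\}\subseteq\{R\le F_d^*(y)\}$. Since $R$ has no atoms,
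\eqref{eq:rep} follows.

For the converse, draw $(Z,H)$ and then $D$ according to $W$. Let $N_Y$ be an
independent uniform variable, and put $X:=G_H^{-1}(N_Y)$ and
$g_d(H,N_Y):=\psi_d^{-1}(X)$, where $\psi_d^{-1}$ is the quantile function. Then
$F_d^*=\bar G\circ\psi_d$ with $\bar G=\omega^\top G$, which is absolutely continuous.
Moreover $F_d^*(g_d(H,N_Y))=\bar G(X)$ for all $d$, and $X\indep(D,Z)\mid H$. All
claims follow.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gen}}\label{pf:gen}

\begin{proof}
For $B\subsetneq[K]$, the entries of $W_B$ are fixed positive multiples of the
probabilities $p(d\mid z,s)$, $d\in B$, which vary over an open set. A maximal minor of
$W_B$ is therefore a nonzero polynomial in $p$. This proves the first claim.

For the second, fix $G^0\in\calG$ and suppose that $G=G^0+\theta$ violates
Assumption~\ref{a:free}. Take a violation with minimal $k$. There are
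$A=(A_1,\dots,A_k)\in\RR^{k\times km}$ of rank $k$ and $a\in\RR^k$ with
\begin{equation}\label{eq:relation}
\sum_{i=1}^kA_iG(u_i(t))=a\qquad\text{for all }t\in I.
\end{equation}

\emph{Step 1: For nonempty $E\subseteq[k]$, the matrix $A_E:=(A_i)_{i\in E}$ has rank
at least $|E|$.} Otherwise $E\ne[k]$, and the left kernel of $A_E$ has dimension
greater than $k-|E|$. Multiply \eqref{eq:relation} from the left by a basis of this
kernel. The resulting relations involve only the $k-|E|$ points outside $E$, and they
are independent because $A$ has full row rank. This contradicts the minimality of $k$.

\emph{Step 2: Tangency.} Let $t$ be interior to $I$ and write $u=(u_1,\dots,u_k)$. As
$t'\downarrow t$, the vectors $(u(t')-u(t))/\|u(t')-u(t)\|_1$ have a limit point $\xi$
in the unit simplex. Since $G$ is differentiable, \eqref{eq:relation} gives
$\sum_i\xi_iA_iG'(u_i(t))=0$. Infinitely many $t$ lead to the same support $E$ of
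$\xi$. Choose $N:=K^2m+K+1$ such times $t_j$, with vectors $(\xi_{ij})_{i\in E}$. The
$kN$ points $u_{ij}:=u_i(t_j)$ are distinct. By Step~1, there is a set $E'$ of $|E|$
linearly independent rows of $A_E$. For all $j\in[N]$,
\begin{equation}\label{eq:jets}
\sum_{i=1}^kA_iG(u_{ij})-a=0,\qquad
\Big(\sum_{i\in E}\xi_{ij}A_iG'(u_{ij})\Big)_{E'}=0 .
\end{equation}

\emph{Step 3: Counting dimensions.} Fix $(k,E,E')$. Let $\Omega$ be the manifold of all
$(A,a,(u_{ij}),(\xi_{ij}))$ such that $A$ has rank $k$, the rows $E'$ of $A_E$ are
independent, the $u_{ij}\in(0,1)$ are distinct, and each $(\xi_{ij})_{i\in E}$ is
positive with sum one. Then
\[
\dim\Omega=k^2m+k+N(k+|E|-1).
\]
The left-hand sides of \eqref{eq:jets} define a $C^1$ map
$\Psi:\Theta\times\Omega\to\RR^{N(k+|E|)}$ that is affine in $\theta$. Since $K\ge3$
and $m\ge2$, we have $M\ge2KN+1$. By Hermite interpolation, the vectors
$\theta(u_{ij})$ and $\theta'(u_{ij})$ can thus be prescribed freely. The rank
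conditions and the positivity of $\xi_{ij}$ then make $\partial_\theta\Psi$ surjective.

Hence $\Psi^{-1}(0)$ is a $C^1$ manifold of dimension
$\dim\Theta+k^2m+k-N<\dim\Theta$, and its projection to $\Theta$ is Lebesgue null. Every
violating $\theta$ lies in one of these finitely many projections.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}\label{pf:id}

The central step is that any misalignment of the arms raises the dimension.

\begin{lemma}\label{lem:path}
Suppose that Assumptions~\ref{a:rel} and~\ref{a:free} hold, and let $b$ be a path on
$B$. If $b$ is diagonal, then $\dim b=\rank W_B$. Otherwise,
$\dim b\ge1+\min\{m,|B|(J-1)\}$.
\end{lemma}

\begin{proof}
Assumption~\ref{a:free} with $k=1$ shows that the values of $G$ span $\RR^m$. This
proves the first claim. We prove the second by induction on $|B|$; it is vacuous for
$|B|=1$. Put
\[
\mu(B'):=\min\{m-1,|B'|(J-1)\}\ge1 .
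\]
For nonempty $B'\subsetneq B$, Assumption~\ref{a:rel} gives
$\rank W_{B'}\ge1+\mu(B')$. By the first claim and the induction hypothesis,
\begin{equation}\label{eq:ih}
\text{every path on $B'$ has dimension at least }1+\mu(B').
\end{equation}

Let $b$ be normalized and not diagonal. Choose $t_0$ at which the number of distinct
values among the $b_d(t_0)$ is maximal. These values partition $B$ into at least two
blocks. On a small interval $I$ around $t_0$, coordinates in different blocks have
disjoint ranges, by continuity. Coordinates in the same block agree on $I$, by
maximality.

For each block in turn, if its common coordinate is constant on a nondegenerate
subinterval of $I$, replace $I$ by that subinterval. Afterwards each block is either
constant or strictly increasing on $I$. Let $B_1,\dots,B_k$ be the increasing blocks,
with common coordinates $u_1,\dots,u_k$. We have $k\ge1$ because $b$ is normalized.
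After shrinking $I$ once more, the $u_i$ take values in $(0,1)$.

By Assumption~\ref{a:free}, the increments of $(G(u_1(t)),\dots,G(u_k(t)))$ on $I$ span
a subspace of $\RR^{km}$ of codimension at most $k-1$. Apply the block diagonal matrix
with blocks $W_{B_1},\dots,W_{B_k}$. This shows that the increments of $\Gamma(b(t))$
on $I$ span a space $V$ with
\[
\dim V\ge\sum_{i=1}^k\rank W_{B_i}-(k-1)\ge1+\sum_{i=1}^k\mu(B_i).
\]
Let $B_0:=B\setminus(B_1\cup\dots\cup B_k)$. If $B_0$ is nonempty, project the span of
$\Gamma\circ b$ onto the coordinates of the arms in $B_0$. The kernel contains $V$. The
image is the span generated by the path $(b_d)_{d\in B_0}$, so \eqref{eq:ih} gives
$\dim b\ge\dim V+\mu(B_0)$.

Whether or not $B_0$ is empty, we obtain $\dim b\ge1+\sum_i\mu(B_i)$, where the sum runs
over at least two nonempty sets that partition $B$. If one term equals $m-1$, the sum
is at least $m$. Otherwise it equals $|B|(J-1)$.
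\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Since $J(K-1)>K(J-1)\ge m$, Assumption~\ref{a:rel} gives $\rank W=m$. By
Proposition~\ref{prop:rep} and the diagonal case of Lemma~\ref{lem:path}, $R$ is uniform
and $\mdim(R)=m$. This proves the backward direction.

For any $F\in\calF^K$ and $t\in[0,1]$, put
\[
y_d(t):=\sup\{y:F_d(y)\le t\}\in[-\infty,\infty],\qquad b_d^F(t):=\psi_d(y_d(t)).
\]
By continuity, $\{F_d(Y)\le t\}=\{Y\le y_d(t)\}$, so \eqref{eq:rep} gives
\begin{equation}\label{eq:CF}
C_F^{\Prob}(t)=\Gamma(b^F(t)).
\end{equation}
If $F_d(y)=t$, then $y\le y_d(t)$, and $y_d(t')\le y$ for all $t'<t$. Applying $F_d^*$
and using $F_d^*(y_d(t))=\bar G(b_d^F(t))$ yields
\begin{equation}\label{eq:sandwich}
\|F_d-F_d^*\|_\infty\le\sup_t\big|\bar G(b_d^F(t))-t\big| .
\end{equation}

Now let $F_D(Y)$ be uniform with mixture dimension at most $m$. Then $C_F^\Prob$ is
continuous and vanishes at $0$. Each function $x\mapsto(W_dG(x))_z$ is continuous and
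strictly increasing, because $W$ is positive and $\omega^\top G$ is strictly increasing.
By \eqref{eq:CF}, $b^F$ is therefore a path on $[K]$. Since row rank equals column rank,
$\dim b^F=\mdim(F_D(Y))\le m$. As $m\le K(J-1)$, Lemma~\ref{lem:path} forces $b^F$ to be
diagonal. Hence $t=\one^\top C_F^\Prob(t)=\bar G(b_d^F(t))$ for all $d$ and $t$, and
\eqref{eq:sandwich} gives $F=F^*$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cont}}\label{pf:cont}

\begin{proof}
The first part of the proof of Proposition~\ref{prop:rep} applies for almost every $d$,
with probabilities involving $\{D=d\}$ read as densities. It gives \eqref{eq:rep} and
the backward direction.

Let $T:=F_D(Y)$ be uniform with $r:=\mdim(T)\le m$, and let $\mathcal V$ be the span that
defines $\mdim(T)$. By uniformity, its elements are continuous and vanish at $0$. Choose
points $t_1,\dots,t_r$ and a basis $v_1,\dots,v_r$ of $\mathcal V$ such that $v_i(t_j)$
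is one for $i=j$ and zero otherwise. For every measurable $\mathcal A$,
\[
\Prob(T\le t,(D,Z)\in\mathcal A)=\sum_jv_j(t)\,\Prob(T\le t_j,(D,Z)\in\mathcal A).
\]
Consequently, for almost every $d$,
\[
W_dG(b_d^F(t))=\sum_jv_j(t)\,W_dG(b_d^F(t_j)),
\]
first for rational $t$ and then, by right-continuity, for all $t$. The coordinates of
$W_dG\circ b_d^F$ thus lie in $\mathcal V$.

For almost every tuple, $(b_{d_1}^F,\dots,b_{d_K}^F)$ is therefore a path of dimension at
most $m\le K(J-1)$. Lemma~\ref{lem:path} uses the matrices only through their ranks, so
this path is diagonal. By Fubini's theorem, there is one function $b$ with $b_d^F=b$ for
almost every $d$. Integrating over $d$ gives $t=\Prob(T\le t)=\bar G(b(t))$, and
\eqref{eq:sandwich} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

\begin{proof}
Let $m_0:=K(J-1)+1$, and let $W^\circ$ consist of the first $m_0$ columns of $W$. The
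variables $Z$ and $S$ are independent exactly if all columns of $W$ lie in
\[
\calE:=\Big\{x\in\RR^{KJ}:\ \sum_dx_{dz}=\Prob(Z=z)\,\one^\top x\text{ for all }z\Big\}.
\]
Since $J<K$, we have $\dim\calE=KJ-J+1>m_0$. For $\gamma\in\RR^m$, define the linear map
\[
\calJ(\gamma):\RR^{K-1}\times\RR^{m_0}\to\RR^{KJ},\qquad
(\beta_2,\dots,\beta_K,x)\mapsto(\beta_dW_d\gamma)_{d\in[K]}-W^\circ x,
\]
with $\beta_1:=0$. Its domain has dimension $KJ$.

\emph{Step 1: For almost every first stage, $\calJ(\one)$ is invertible and, if $m>m_0$,
$We_m\notin\range W^\circ$.} As the first stage varies, $W$ ranges over an open subset of
the affine space of matrices with columns in $\calE$ and column sums $\omega_s$. Each
property follows from the nonvanishing of a polynomial on this space. One example of each
is therefore enough, and it need not be positive.

For the second property, each hyperplane $\{x\in\calE:\one^\top x=\omega_s\}$ spans
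$\calE$. The columns of $W^\circ$ and $We_m$ can thus be chosen linearly independent.

For the first, choose a positive $w\in\calE$ with $\one^\top w=1$ whose blocks
$w_1,\dots,w_K$ span $\RR^J$. The space $\calT:=\{(\beta_dw_d)_d:\beta_1=0\}$ has
dimension $K-1$ and does not contain $w$. The map $x\mapsto\sum_dx_d$ sends
$\calT+\RR w$ onto $\RR^J$, and its kernel lies in $\calE$. Hence
$\calT+\calE=\RR^{KJ}$, and $\calT$ has a complement $L$ with $w\in L\subseteq\calE$ and
$\dim L=m_0$. Choose vectors $v_1,\dots,v_{m_0}$ that sum to zero and span
$L\cap\one^\perp$, and put $v_s:=0$ for $s>m_0$. The matrix with columns
$\omega_sw+v_s$ satisfies $W\one=w$ and $\range W^\circ=L$. For this matrix,
$\calJ(\one)$ has range $\calT+L=\RR^{KJ}$.

\emph{Step 2: Reduction.} It suffices to find a positive $\widetilde W$ with columns in
$\calE$ and $\widetilde W\one=W\one$, a curve $\widetilde G\in\calG$, and increasing
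diffeomorphisms $b_1,\dots,b_K$ of $[0,1]$, not all equal, such that
\begin{equation}\label{eq:alt}
\Gamma(b(t))=\widetilde W\widetilde G(t)\qquad\text{for all }t\in[0,1].
\end{equation}
Indeed, put $\widetilde\psi_d:=b_d^{-1}\circ\psi_d$. By Proposition~\ref{prop:rep},
$(\widetilde W,\widetilde G,\widetilde\psi)$ defines a model of the required kind. By
\eqref{eq:rep} and \eqref{eq:alt}, it has the same observed distribution. If it also had
the same interventional CDFs, then
$(\widetilde\omega^\top\widetilde G)\circ b_d^{-1}=\bar G$ for all $d$, and the $b_d$
would coincide.

In the remaining steps we extend $G$ to a $C^2$ function on $\RR$ and set $b_1(t):=t$.

\emph{Step 3: The case $m=m_0$.} Consider the curves $G\in\calG$ with linearly
independent components for which $\calJ(G'(t))$ is invertible for all $t\in[0,1]$. They
form an open set. By Step~1, it contains suitable small perturbations of
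$t\mapsto t\one$. Fix such a $G$, choose $\nu\in\calE\setminus\range W$, and put
\[
\widetilde W:=W+\varepsilon\,\nu\,(e_1-e_2)^\top .
\]
This matrix has columns in $\calE$, has the same row sums as $W$, and is positive for
small $\varepsilon$.

Regard \eqref{eq:alt} as an equation for $(b_2(t),\dots,b_K(t),\widetilde G(t))$. At
$\varepsilon=0$ it has the solution $(t,\dots,t,G(t))$, with Jacobian $\calJ(G'(t))$. By
the implicit function theorem and compactness of $[0,1]$, it has a unique nearby solution
for small $\varepsilon$, which is $C^2$ in $(t,\varepsilon)$. The zero vector solves it at
$t=0$ and the vector of ones solves it at $t=1$, so by uniqueness the endpoints are
unchanged. All derivatives in $t$ remain positive for small $\varepsilon$.

If $b$ were diagonal, then $WG=\widetilde W\widetilde G$, and hence
$\range W\subseteq\range\widetilde W$. Since $W$ has rank $m$, the ranges would be equal.
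For $\varepsilon\ne0$ this is impossible, because $\widetilde We_1\notin\range W$.

\emph{Step 4: The case $m>m_0$.} By Step~1, $\det\calJ((G^0+\theta)'(1/2))$ is a nonzero
polynomial in $\theta$. For almost every $G$, the map $\calJ(G'(t))$ is thus invertible on
a compact interval $I\subset(0,1)$ around $1/2$. Let $\chi\ne0$ be smooth with support in
the interior of $I$. Put $\widetilde W:=W$, $\widetilde G_m:=G_m+\varepsilon\chi$, and
$\widetilde G_s:=G_s$ for $m_0<s<m$.

As in Step~3, solve \eqref{eq:alt} on $I$ for
$(b_2,\dots,b_K,\widetilde G_1,\dots,\widetilde G_{m_0})$. Where $\chi=0$, the solution is
the unperturbed one. It therefore extends to $[0,1]$, with positive derivatives for small
$\varepsilon$. If $b$ were diagonal, \eqref{eq:alt} would give
$\varepsilon\chi(t)We_m\in\range W^\circ$ for all $t$. For $\varepsilon\neq0$ this
contradicts Step~1.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{pf:rate}

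\begin{proof}
By Proposition~\ref{prop:gen}, we may assume Assumptions~\ref{a:rel} and~\ref{a:free}.
Then $\rank W=m$. Put $q:=KJ-m\ge K$. Let $\Pi\in\RR^{q\times KJ}$ have kernel
$\range W$, and let $W^+$ be a left inverse of $W$. Define a $q\times(K-1)$ matrix
$Q(\gamma)$, linear in $\gamma$, by
\begin{equation}\label{eq:Q}
Q(\gamma)\beta:=\Pi\,(\beta_dW_d\gamma)_{d\in[K]},\qquad
\beta=(\beta_2,\dots,\beta_K),\quad\beta_1:=0 .
\end{equation}
By Lemmas~\ref{lem:pencil} and~\ref{lem:local} in Appendix~\ref{app:aux}, we may also
assume the following.
\begin{enumerate}
\item[(a)] $Q(G'(u))$ is injective for all $u\in[0,1]$.
\item[(b)] If $\Lambda\in\RR^{q\times m}$ and $\Lambda G(u)\in\range Q(G'(u))$ for all
$u\in[0,1]$, then $\Lambda=0$.
\end{enumerate}

\emph{Step 1: Stability for paths.} For a path $b$ on $[K]$, put
\[
\eta_r(b):=\min_{\dim L=r}\max_t\dist(\Gamma(b(t)),L),\qquad
\delta(b):=\max_{t,d}|b_d(t)-b_1(t)| .
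\]
The normalized paths form a compact set by the Arzel\`a--Ascoli theorem. The subspaces of
a given dimension also form a compact set. By Lemma~\ref{lem:path}, every path on $[K]$
has dimension at least $m$. Hence $\inf_b\eta_r(b)>0$ for $r<m$.

We claim that $\delta(b)\le c\,\eta_m(b)$ for a constant $c$. Otherwise there are
normalized paths $b^j$, with optimal subspaces $L_j$, such that
$\delta_j:=\delta(b^j)>j\,\eta_m(b^j)$. Along a subsequence, $b^j\to b$ uniformly and
$L_j\to L$. The curve $\Gamma\circ b$ lies in $L$. By Lemma~\ref{lem:path}, $b$ is
diagonal and $L=\range W$. Thus $\delta_j\to0$ and, for large $j$,
\[
L_j=\{x:\Pi x=\Lambda_jW^+x\}\qquad\text{with }\Lambda_j\to0 .
\]
For given $t$, write $u:=b_1^j(t)$ and $\beta:=(b_d^j(t)-u)_{d\ge2}$. Taylor's theorem
gives
\[
\Pi\,\Gamma(b^j(t))=Q(G'(u))\beta+O(\delta_j^2),\qquad
W^+\Gamma(b^j(t))=G(u)+O(\delta_j).
\]
Therefore, uniformly in $t$,
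\begin{equation}\label{eq:lin}
\|Q(G'(u))\beta-\Lambda_jG(u)\|
=O\big(\eta_m(b^j)+\delta_j^2+\delta_j\|\Lambda_j\|\big)=o(\delta_j).
\end{equation}
As $t$ varies, $u$ covers $[0,1]$. By (b), the map
$\Lambda\mapsto\sup_u\dist(\Lambda G(u),\range Q(G'(u)))$ is a norm on $\RR^{q\times m}$.
So \eqref{eq:lin} implies $\|\Lambda_j\|=o(\delta_j)$. By (a) and continuity, the smallest
singular value of $Q(G'(u))$ is bounded away from zero. Using \eqref{eq:lin} again, we get
$\|\beta\|=o(\delta_j)$ uniformly in $t$. This contradicts the definition of $\delta_j$.

\emph{Step 2: From paths to CDFs.} Let $F\in\calF^K$, and let $\kappa$ be the first term
of $\ell_r(F;\Prob)$. The map $b^F$ from \eqref{eq:CF} is nondecreasing but may jump. Put
$b^F(0-):=0$ and fill each jump with the segment from $b^F(t-)$ to $b^F(t)$. Together with
the values of $b^F$, these segments form the image of a path $b$. For a point $x$ on such
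a segment, monotonicity gives
\[
\|\Gamma(x)-C_F^\Prob(t)\|_1\le\Prob(F_D(Y)=t)\le2\kappa .
\]
Hence $\eta_r(b)\le2\ell_r(F;\Prob)$ for all $r$.

Both $\one^\top C_F^\Prob(t)$ and $\bar G(b_d^F(t))$ lie between
$\bar G(\min_{d'}b_{d'}^F(t))$ and $\bar G(\max_{d'}b_{d'}^F(t))$. By \eqref{eq:sandwich}
and Step~1,
\[
\|F_d-F_d^*\|_\infty\le\kappa+2\|\bar G'\|_\infty\,\delta(b)
\le\big(1+4c\|\bar G'\|_\infty\big)\,\ell_m(F;\Prob),
\]
which is \eqref{eq:stab}. Step~1 also gives $c_0>0$, depending only on $(W,G)$, such that
$\ell_r(F;\Prob)\ge c_0$ for all $F$ and all $r<m$.

\emph{Step 3: Sampling error.} Let
\[
\Delta_n:=\sum_{d,z}\sup_y\big|(\Prob_n-\Prob)(Y\le y,D=d,Z=z)\big| .
\]
Then $|\ell_r(F;\Prob_n)-\ell_r(F;\Prob)|\le2\Delta_n$ for all $r$ and $F$. Each summand is
the uniform error of an empirical CDF, namely that of the variable equal to $Y$ on the cell
and $+\infty$ elsewhere. It exceeds $x$ with probability at most $2e^{-2nx^2}$
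\citep{massart1990}. Hence $\Ex[\Delta_n^2]\le(KJ)^2/n$. Since $\ell_m(F^*;\Prob)=0$ by
Proposition~\ref{prop:rep}, a union bound also gives the coverage of \eqref{eq:conf}.

Let $n$ be so large that $2n^{-1/4}<c_0$. On the event $\{2\Delta_n\le n^{-1/4}\}$, we have
$\ell_m(F^*;\Prob_n)\le n^{-1/4}$ and $\inf_F\ell_r(F;\Prob_n)>n^{-1/4}$ for $r<m$. On this
event, therefore, $\widehat m=m$ and $\ell_m(\widehat F;\Prob)\le4\Delta_n+1/n$. By Markov's
inequality, its complement has probability at most $4(KJ)^2n^{-1/2}$. The estimation error
never exceeds one, so \eqref{eq:stab} gives the stated bound. The finitely many remaining
$n$ are covered by enlarging $c_2$.
\end{proof}

\section{Auxiliary results}\label{app:aux}

Throughout this appendix, $m\le K(J-1)$. We extend $Q$ from \eqref{eq:Q} to complex
arguments and define the algebraic cone
\[
\Sigma:=\{\gamma\in\CC^m:Q(\gamma)\text{ is not injective}\}.
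\]
We use two standard facts \citep{harris1992,bochnak1998}.
\begin{enumerate}
\item[(F1)] If a complex quasi-affine variety maps to a variety of dimension $a$ with fibres
of dimension at most $a'$, then it has dimension at most $a+a'$. So does the Zariski closure
of any of its projections.
\item[(F2)] An algebraic cone in $\CC^m$ that meets some two-dimensional subspace only at
zero has dimension at most $m-2$. Its real points form a finite union of smooth manifolds of
dimension at most $m-2$.
\end{enumerate}

\begin{lemma}\label{lem:pencil}
For almost every first stage, $\Sigma\cap\operatorname{span}_\CC\{e_1,e_2\}=\{0\}$.
\end{lemma}

\begin{proof}
Outside a null set, $\rank W=m$ and the first two columns of each $W_d$ are linearly
independent. Suppose that $\gamma\ne0$ lies in the intersection. Then there are $x\in\CC^m$
and $\beta\ne0$, with $\beta_1=0$, such that
\begin{equation}\label{eq:inc}
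W_d(x-\beta_d\gamma)=0\qquad\text{for all }d\in[K].
\end{equation}
If $x=\lambda\gamma$, then $\beta_d\ne\lambda$ for some $d$. This gives $W_d\gamma=0$, which
we have excluded. So $x$ and $\gamma$ are linearly independent. By rescaling, we may assume
that one of $\gamma_1,\gamma_2$ and one of $\beta_2,\dots,\beta_K$ equal one. The triple
$(\gamma,x,\beta)$ then lies in one of finitely many Zariski-open subsets of $\CC^{m+K-1}$.

Fix such a triple. Let $\calP$ be the complex affine space of arrays $p$ with
$\sum_dp(d\mid z,s)=1$ for all $z$ and $s$. The equations \eqref{eq:inc} read
\[
\sum_sp(d\mid z,s)\,h_{dz,s}=0,\qquad
h_{dz,s}:=\Prob(Z=z,S=s)\,(x_s-\beta_d\gamma_s).
\]
A linear combination of the left-hand sides, with coefficients $\lambda_{dz}$, is constant
on $\calP$ only if, for each $z$, the vector $\lambda_{dz}h_{dz}$ does not depend on $d$.
For each $z$, the vectors $h_{dz}$ are nonzero and two of them are linearly independent.
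This forces all $\lambda_{dz}$ to vanish. Thus \eqref{eq:inc} defines an affine subspace of
$\calP$ of codimension $KJ$.

By (F1), all $p$ for which some triple solves \eqref{eq:inc} lie in an algebraic set of
dimension at most $\dim\calP-KJ+m+K-1<\dim\calP$. A nonzero polynomial vanishes on this set,
so its real points are Lebesgue null.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose that $\rank W=m$ and that the conclusion of Lemma~\ref{lem:pencil} holds. Then
almost every $G\in\calG$ satisfies (a) and (b) from Appendix~\ref{pf:rate}.
\end{lemma}

\begin{proof}
Fix $G^0\in\calG$, extend it to a $C^2$ function on $\RR$, and write $G=G^0+\theta$.

(a) The map $(\theta,u)\mapsto G'(u)$ is $C^1$, and its derivative in $\theta$ is
surjective. By (F2), the preimage of $\Sigma\cap\RR^m$ is a finite union of $C^1$ manifolds
of dimension at most $\dim\Theta-1$. Its projection to $\Theta$ is null.

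(b) Put $Q_\zeta:=Q(e_1+\zeta e_2)$. This matrix is injective for all $\zeta\in\CC$, and so
is $Q(e_2)$. We first show that
\begin{equation}\label{eq:cap}
\bigcap_{\zeta\in\RR}\range Q_\zeta=\{0\}.
\end{equation}
Let $v$ lie in the intersection. The $K\times K$ minors of $(Q_\zeta,v)$ are polynomials in
$\zeta$ that vanish on $\RR$, and hence on $\CC$. So $Q_\zeta\beta(\zeta)=v$ has a unique
solution for every $\zeta\in\CC$. By Cramer's rule, $\beta$ is an entire function. Since
$Q_\zeta/\zeta\to Q(e_2)$, we have $\beta(\zeta)\to0$ as $|\zeta|\to\infty$. Liouville's
theorem gives $\beta\equiv0$, and so $v=0$.

The ranges are subspaces of $\RR^q$, so $q$ values $\zeta_1,\dots,\zeta_q$ already give a
trivial intersection in \eqref{eq:cap}. Fix distinct points $u_{js}\in(0,1)$ for $j\in[q]$
and $s\in[m]$, and consider the linear map
\[
\big(\Lambda,(\beta_{js})_{j,s}\big)\longmapsto
\big(\Lambda G(u_{js})-Q(G'(u_{js}))\beta_{js}\big)_{j,s},\qquad\beta_{js}\in\RR^{K-1}.
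\]
If it is injective, then (b) holds. Its matrix is affine in $\theta$, so injectivity for one
$\theta\in\Theta$ implies injectivity for almost all $\theta$. For this one $\theta$, the
curve need not lie in $\calG$.

Since $M\ge2qm+1$, Hermite interpolation gives a $\theta$ with $G(u_{js})=e_s$ and
$G'(u_{js})=e_1+\zeta_je_2$. An element of the kernel then satisfies
$\Lambda e_s\in\bigcap_j\range Q_{\zeta_j}=\{0\}$ for all $s$. Hence $\Lambda=0$, and
$\beta_{js}=0$ because $Q_{\zeta_j}$ is injective.
\end{proof}

\end{document}
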